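# Recovering Bandits over the Full Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recovering bandits problem of Pike-Burke and Grünewälder, the mean reward of an arm is a Gaussian process function of the time since its last play, and an arm that has waited $z_{\max}$ rounds must be played. They regard the best sequence of $T$ arms as out of reach and compete with short lookaheads instead. We ask whether it is out of reach when the recovery functions really are drawn from the prior, and show that it is not. One polynomial-time algorithm has Bayesian regret $o(T)$ against the best sequence, uniformly over all $K\le z_{\max}<T^{1/5}$ and all stationary kernels of unit variance. It needs neither smoothness nor knowledge of the kernel. When $z_{\max}-K$ is bounded, the underlying planner is asymptotically optimal for arbitrary bounded recovery functions. In contrast, an exact lookahead of any depth up to $K^{1/4}$ can lose almost all of the reward.

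## 1. Introduction

A recommender that has just shown an item often does well to wait before showing it again. Pike-Burke and Grünewälder (2018) model this with *recovering bandits*. Each of $K$ arms has an unknown recovery function, drawn from a Gaussian process (GP), and no arm may wait more than $z_{\max}$ rounds. Since every play affects later rewards, they set aside the best sequence of $T$ arms as intractable and measure regret against an oracle that plans $d$ steps ahead.

The evidence for intractability concerns worst-case recovery functions, whereas regret in this model is an average over a GP. *Can an efficient algorithm compete with the best sequence of $T$ arms when the recovery functions come from the prior?*

The forced plays make this a packing problem. If $z_{\max}$ is comparable to $K$, a constant fraction of the rounds is needed just to meet deadlines. Each arm has its own preferred delays, and these compete for the same rounds. If $z_{\max}$ is close to $K$, there is hardly a spare round in which to resolve a conflict.

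We answer the question positively for every stationary kernel. The method depends on the *slack* $s=z_{\max}+1-K$. When $s$ is large, we use the fact that a stationary GP has almost no isolated peaks, so each good delay has many nearly as good substitutes close by. The arms randomize over these substitutes, and we couple them so that they rarely collide. When $s$ is bounded, there are too few substitutes. We then solve the problem exactly for a very small sample of the arms and lift the solution to all of them.

## 2. Related Work

Pike-Burke and Grünewälder (2018) bound the Bayesian lookahead regret of UCB and Thompson Sampling algorithms that search up to $K^d$ sequences. Their later version (2019) replaces forced plays by saturating delays. It relates lookahead to the optimum only at depths beyond the period of the optimal policy.

The efficient algorithms known to us that come with guarantees against the optimum assume monotone recovery and have no forced plays. Kleinberg and Immorlica (2018) give an approximation scheme for concave increasing functions. For increasing functions, Simchi-Levi et al. (2021) obtain the factor $1/4$ and Papadigenopoulos et al. (2022) obtain $1-1/e$. Without monotonicity, Laforgue et al. (2022) obtain regret $\tilde O(KT^{3/4})$, but their algorithm solves NP-hard integer programs. Liu and Jia (2026) obtain regret of order $\sqrt T$ for linear bandits with memory by planning over all memory states. To our knowledge, ours is the first polynomial-time algorithm with vanishing regret per round for non-monotone recovery and a growing number of arms. The guarantee is Bayesian, as in the original model.

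We borrow several ideas:

- Our linear program and the use of its vertices adapt Papadigenopoulos et al. (2022), who also explore and then commit.
- Interleaved arithmetic progressions appear in Kleinberg and Immorlica (2018), and resetting the state by playing every arm appears in Laforgue et al. (2022).
- Lemma 8 is in the spirit of the multiple peaks theorems of Chatterjee (2014) and Ding et al. (2015).
- Lemma 9 is related to the martingale rounding of spread-out fractional matchings by Blikstad et al. (2024).
- Lemma 12 starts from a fact about juggling: adding the period to the throws of a valid pattern gives another valid pattern (Buhler et al., 1994).

## 3. Problem Definition

There are $K\ge2$ arms. The variable $Z_{j,t}\in\{0,\dots,z_{\max}\}$ resets to $0$ when arm $j$ is played and otherwise increases by $1$. The initial values are distinct. If $Z_{j,t}=z_{\max}$, then round $t$ is *forced* and arm $j$ must be played. We write
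$$h=z_{\max}+1,\qquad s=h-K\ge1 .$$

We index recovery functions by the *gap* $g=Z_{j,t}+1\in\{1,\dots,h\}$ between successive plays. Playing arm $j$ at gap $g$ yields $f_j(g)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The $f_j$ are independent, centered, stationary GPs on $\mathbb Z$ with variance $1$. Their kernels are otherwise arbitrary and may differ between arms. The algorithm knows $T$ and $\sigma$ but not the kernels. Running times count exact arithmetic operations.

Let $\Lambda=\max_{j,\,1\le g\le h}|f_j(g)|$, so that $\mathbb E\Lambda\le\sqrt{2\log(2Kh)}$. We write $\Phi$ for the standard normal distribution function. All constants in $O(\cdot)$ are absolute.

## 4. Defining the Regret

**Full Horizon Regret.** Let $V_T$ be the largest total mean reward of a sequence of $T$ arms that respects the forced plays, chosen with knowledge of $f$. If the algorithm plays $J_1,\dots,J_T$, its Bayesian regret is
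$$\mathbb E[\mathfrak R_T]=\mathbb E\Big[V_T-\sum_{t=1}^T f_{J_t}(Z_{J_t,t}+1)\Big].$$

**Planning Loss.** A word over the arms is *feasible* if any $h$ consecutive letters contain every arm. A *cycle* is a periodic feasible word, and its *value* is its mean reward per round. Let $v=v(f)$ be the largest value of a cycle. This is a maximum mean cycle problem on at most $h^K$ states. Hence an optimal cycle of period at most $h^K$ can be found in time $h^{O(K)}$ (Karp, 1978).

A *planner* is given $f$ and returns a cycle. Its *loss* is $\mathbb E v$ minus the expected value of that cycle.

For a cycle, let $y_j(g)$ be the fraction of time covered by gaps of length $g$ of arm $j$, and put $\delta(g)=1/g-1/h$. Arm $j$ is played at gap $g$ with frequency $y_j(g)/g$, and these frequencies sum to one. Therefore
$$\sum_g y_j(g)=1,\qquad \sum_{j,g}y_j(g)\delta(g)=\frac sh,\qquad \text{value}=\sum_{j,g}\frac{y_j(g)f_j(g)}{g}. \tag{1}$$

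## 5. Planning with Gaussian Process Recovery

Algorithm 1 estimates the recovery functions and then follows the best cycle found by three planners. The planners COUPLE and LIFT are described below. The planner EXACT sets $H=\min\{h,\lfloor T^{1/(2K)}\rfloor\}$ and, if $H>K$, finds an optimal cycle for the deadline $H$. A planner whose conditions are not met returns round robin.

> **Algorithm 1** Full horizon recovering bandits
>
> 1. Set $N=\lceil T^{2/3}/h^2\rceil$. For every arm $j$ and gap $g$, collect $N$ observations and let $\hat f_j(g)$ be their mean.
> 2. Set $\tilde f=\hat f/\sqrt{1+\sigma^2/N}$.
> 3. Run EXACT, COUPLE and LIFT on $\tilde f$.
> 4. Follow the returned cycle with the largest value under $\tilde f$.

**Theorem 1** *There are a function $\omega(T)\to0$ and a constant $C$ with the following property. For all $2\le K<h\le T$, all stationary kernels of unit variance and all initial states, Algorithm 1 runs in time $T^{O(1)}$ and*
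$$\mathbb E[\mathfrak R_T]\le \omega(T)\,T+C\big(h^4+(1+\sigma)hT^{2/3}\big)\sqrt{\log h}.$$
*If $n=\min\{K,s\}\ge C$, then $\omega(T)$ can be replaced by $C\log\log n/\sqrt{\log n}$.*

**Proof** See Appendix D.

For fixed $\sigma$, the regret is thus $o(T)$ uniformly over $z_{\max}<T^{1/5}$. In this range the number of states can be exponential in $T^{1/5}$.

### 5.1 Large Slack

COUPLE chooses a target gap for each arm by linear programming, and replaces it by a set of nearly as good gaps. Each arm proposes playing times whose gaps are drawn from its set. The proposals are sampled jointly so that few collide, and the exceptions are moved to nearby free rounds. The remaining rounds go, in bursts, to the arm with the largest $f_j(1)$.

**Theorem 2** *If $n=\min\{K,s\}$ exceeds an absolute constant, COUPLE runs in time $h^{O(1)}$, returns a cycle of period $O(h^3)$, and has loss $O(\log\log n/\sqrt{\log n})$.*

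**Proof** The planner is specified and analyzed in Appendix B.

### 5.2 Bounded Slack

LIFT finds an optimal cycle for about $\sqrt{\log K}$ representative arms with the same slack. It then replaces each representative by a team of similar arms who take turns.

**Theorem 3** *LIFT runs in time $h^{O(1)}$ and returns a cycle of period $O(h^3)$. For each fixed $s$:*

*(i) There is a function $\omega_s(K)\to0$ such that, for all recovery functions with values in $[0,1]$, the cycle has value at least $v-\omega_s(K)$.*

*(ii) For GP recovery functions, the loss tends to $0$ as $K\to\infty$, uniformly over the kernels.*

**Proof** The planner is specified and analyzed in Appendix C.

### 5.3 Choice of Kernel

The bounds involve no information gain or lengthscale. They cover squared exponential, Matérn, periodic and white noise kernels, and mixtures of these, with parameters that may depend on $K$, $h$ and $T$.

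Linear kernels are not stationary, but (1) solves their planning problem directly. If $f_j(g)=\alpha_jg+\beta_j$ and arm $j$ has frequency $\nu_j\ge1/h$, the value is $\sum_j\alpha_j+\sum_j\beta_j\nu_j$. It is optimal to play every arm once in $h$ rounds and give the $s$ spare rounds to the arm with the largest $\beta_j$.

## 6. Comparison with Lookahead

The $d$-step oracle knows $f$ and, every $d$ rounds, commits to a best sequence of $d$ arms. It has zero $d$-step lookahead regret. The next result shows that this is far weaker than Theorem 1, even at depths polynomial in $K$.

**Proposition 4** *Let $s=1$, and let the kernel equal $1$ at even lags and $0$ at odd lags. As $K\to\infty$, we have $\mathbb Ev\ge\pi^{-1/2}-o(1)$. For all $d\le K^{1/4}$ and $T\ge h^2$, the expected reward per round of the $d$-step oracle is at most $O(K^{-1/12}\sqrt{\log K})$.*

**Proof** See Appendix D.

## 7. Conclusion

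Under any stationary GP prior, an efficient algorithm can compete with the best sequence of $T$ arms in recovering bandits with forced plays. The result concerns tractability, and we make no claim about practical performance. The rate in Theorem 2 is slow, and we have not optimized the exploration phase. Theorem 3 uses compactness, so we obtain no explicit rate for $\omega_s$ or $\omega$, although the algorithms do not need to know them. Finding the best rate attainable in polynomial time remains open.

# Appendix

## Appendix A. Preliminaries

**Lemma 5** *Any two words of length $h$ that contain every arm can be joined into a feasible word by inserting at most $2h^2$ letters. Consequently:*

*(i) Any cycle can be entered from any state in $O(h^2)$ rounds.*

*(ii) Any feasible word of length $L\ge h$ can be closed into a cycle of period $L+O(h^2)$.*

*(iii) $V_T\le Tv+O(h^2\Lambda)$.*

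**Proof** We turn the first word into the second one letter at a time, always keeping every arm present. Let $x_j$ be a position of arm $j$ in the second word. For $j=1,\dots,K$, write $j$ at position $x_j$. If this would erase the only copy of another arm, first copy that arm to a position outside $\{x_1,\dots,x_{j-1}\}$ that holds a repeated letter. Such a position exists because $h>K$ and the positions $x_1,\dots,x_{j-1}$ hold distinct letters. Finally, correct the remaining positions. This takes at most $2h$ changes.

Concatenate the successive words. Neighboring words differ in at most one position, so any $h$ consecutive letters form a rotation of one of the words. The concatenation is therefore feasible.

For (i), first play any $h$ rounds that respect the forced plays. These contain every arm. For (ii), join the last $h$ letters to the first $h$. For (iii), close an optimal sequence and use $|v|\le\Lambda$. ∎

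**Lemma 6** *Let $K<H\le h$, and let $v_H$ be the optimal value when the deadline $h$ is replaced by $H$. Then $\mathbb Ev\le\mathbb Ev_H+O(K/\sqrt H)$.*

**Proof** Cut an optimal cycle into stretches of $H$ rounds, and overwrite the first $K$ letters of each by $1,\dots,K$. The result is a cycle for the deadline $H$. At most $2K$ plays per stretch change their arm or gap: the overwritten plays, and the first later play of each arm.

Let $\Lambda_H=\max_{j,\,1\le g\le H}|f_j(g)|$. All new rewards, and all old rewards at gaps up to $H$, are at most $\Lambda_H$ in absolute value. Bounding the old rewards at longer gaps by (1), the value falls by at most
$$\frac{4K\Lambda_H}{H}+\sum_j\sup_{g>H}\frac{|f_j(g)|}{g}.$$
The first term has mean $O(K\sqrt{\log H}/H)$. The second has mean at most $K(\sum_{g>H}g^{-2})^{1/2}\le K/\sqrt H$. ∎

**Lemma 7** *For $B\ge1$ and $0<\gamma\le1$, let $\xi_j=\max_{1\le g\le h}\big(|f_j(g)|-B-\gamma(h-g)/s\big)^+$. Then $\mathbb E\xi_j\le(2s/\gamma)e^{-B^2/2}$, and every cycle satisfies*
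$$\frac1h\sum_{j,g}y_j(g)\big(|f_j(g)|-B\big)^+\le\gamma+\frac1h\sum_j\xi_j .$$

**Proof** A standard normal $X$ has $\mathbb E(|X|-x)^+\le e^{-x^2/2}$ for $x\ge0$. Hence $\mathbb E\xi_j\le e^{-B^2/2}\sum_{u\ge0}e^{-\gamma u/s}$, which gives the first claim. Since $\delta(g)\ge(h-g)/h^2$, (1) gives $\sum_{j,g}y_j(g)(h-g)\le sh$. The second claim now follows from $(|f_j(g)|-B)^+\le\xi_j+\gamma(h-g)/s$. ∎

## Appendix B. Theoretical Results for COUPLE

We first show that stationary GPs have almost no isolated peaks. We use the Gaussian isoperimetric inequality (Borell, 1975): if a Borel set has standard Gaussian measure $\Phi(c)$, then its closed $t$-neighborhood has measure at least $\Phi(c+t)$.

**Lemma 8** *Let $f$ be a centered stationary GP on $\mathbb Z$ with variance $1$. Let $M,w$ be positive integers and let $a\ge0$ satisfy $M/w\le\Phi(-a)$. For $x\ge0$, let $E_x$ be the event that fewer than $M$ integers $g\in[-w,w]$ have $f(g)\ge f(0)-x$. Then*
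$$\mathbb P(E_x)\le \frac Mw\,e^{-ax/2}.$$

**Proof** Among $w+1$ consecutive integers, fewer than $M$ satisfy the translate of $E_0$. Otherwise the one with the lowest value of $f$ would have $M$ points at least as high within distance $w$. By stationarity, $\mathbb P(E_0)\le M/w=\Phi(-a')$ for some $a'\ge a$.

Write $f(g)=\langle u_g,\zeta\rangle$ for $|g|\le w$, with unit vectors $u_g$ and a standard Gaussian vector $\zeta$. Moving $\zeta$ by at most $x/2$ changes each $f(g)-f(0)$ by at most $x$. So the $x/2$-neighborhood of $E_x$ lies in the closure of $E_0$, and every smaller neighborhood lies in $E_0$. Applying isoperimetry with radii increasing to $x/2$ gives
$$\mathbb P(E_x)\le\Phi(-a'-x/2)\le e^{-a'x/2}\,\Phi(-a').\qquad∎$$

The next lemma removes most collisions between arms without changing the law of any one arm.

**Lemma 9** *Let $r\ge2$ be an integer and $1/r\le p\le1$. Divide the rounds into blocks of length $r$. Let $A_1,\dots,A_K$ be random finite sets of rounds, each with at most one point per block. Let $q_{j,t}$ be the probability that $t\in A_j$, given the part of $A_j$ in earlier blocks. Suppose that*
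$$q_{j,t}\le r^{-6}\ \text{ always},\qquad \sum_j\mathbb P(t\in A_j)\le p-1/r\ \text{ for all }t .$$
*Then the sets can be sampled jointly, each with its given law, and the blocks labeled good or bad, so that:*

*(i) No round of a good block lies in two of the sets.*

*(ii) The expected number of points in bad blocks is at most $4r^{-2}$ per round.*

*(iii) Each block is empty with probability at least $1-p-2r^{-2}$.*

**Proof** Process the blocks in order. Let $Q_t=\sum_jq_{j,t}$, and call a block good if $Q_t\le p$ for all its rounds. In a bad block, sample the arms independently from their conditional laws.

In a good block, the matrix $(q_{j,t}/p)$ has row and column sums at most $1$. By the Birkhoff–von Neumann theorem, it is the mean of a random matching between arms and rounds, which can be sampled in polynomial time. Use this matching with probability $p$, and otherwise leave the block empty. This gives (i). In both cases, the conditional law of arm $j$ given the joint past is its prescribed law given its own past.

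Fix $t$ and consider the martingales $Y_{j,i}=\mathbb E[q_{j,t}\mid\text{joint history of the first }i\text{ blocks}]$. By the previous remark, $Y_{j,i}$ depends only on the past of $A_j$. Condition on the first $i$ blocks, and let $\Delta_j$ be $Y_{j,i+1}$ minus the value it would take if $A_j$ missed block $i+1$.

We have $\mathbb P(\Delta_j\ne0)\le r^{-5}\le1/2$, so Cauchy–Schwarz gives $\mathbb E\Delta_j^2\le2\operatorname{Var}\Delta_j$. If block $i+1$ is good, at most $r$ of the $\Delta_j$ are nonzero, and therefore
$$\operatorname{Var}\Big(\sum_j\Delta_j\Big)\le r\sum_j\mathbb E\Delta_j^2\le2r\sum_j\operatorname{Var}\Delta_j .$$
If the block is bad, the same bound holds by independence. Summing the variances of the martingale increments gives
$$\operatorname{Var}Q_t\le2r\sum_j\operatorname{Var}q_{j,t}\le2r\cdot r^{-6}\,\mathbb EQ_t\le2r^{-5}.$$

By Chebyshev's inequality and a union bound over its $r$ rounds, a block is bad with probability at most $2r^{-2}$. This gives (iii). For (ii), use $\mathbb E[Q_t\mathbb I\{\text{bad}\}]\le\mathbb P(\text{bad})+\sqrt{\operatorname{Var}Q_t}\le4r^{-2}$. ∎

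**Parameters.** If $h>K^3$, COUPLE replaces $h$ by $K^3$. This leaves $n$ unchanged and costs $O(K^{-1/2})$ by Lemma 6. So assume $h\le K^3$, and set
$$r=\lceil\log n\rceil,\quad b=\lfloor s/r^3\rfloor,\quad W=\lfloor s/r^5\rfloor,\quad w=\lfloor s/r^6\rfloor,\quad M=r^7,\quad \lambda=\sqrt{2\log(K\log^2K)}.$$
Since $n$ is large, $s$ and $K$ exceed every fixed power of $r$ used below. Also $s\le e^{3r}$. We apply Lemma 7 with $B=4\sqrt r$ and $\gamma=1/r$, which gives $\mathbb E\xi_j\le r^{-2}$.

Put $\mu=\min\{1/r,s/h\}$. Then $r/h\le\mu$, and
$$\mu\,\mathbb E[\Lambda+\lambda]=O\big(\mu\sqrt{\log K}\big)=O(r^{-1/2}). \tag{2}$$
Indeed, if $K\le n^2$ then $\log K\le2r$. Otherwise $s=n<\sqrt K$, so $\mu\le K^{-1/2}$.

**The Linear Program.** Let $G=\{1\le g\le h:\delta(g)\le sr/h^2\}$. Every $g\in G$ satisfies $g\ge h/(2r)$ and $h-g\le sr$. For probability vectors $y_j$ on the gaps, define
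$$F(y)=\sum_{j,g}\frac{y_j(g)f_j(g)}g+\lambda\Big(1-\sum_{j,g}\frac{y_j(g)}g\Big)=\frac{\lambda s}h+\sum_{j,g}y_j(g)\Big(\frac{f_j(g)}h+\delta(g)\big(f_j(g)-\lambda\big)\Big).$$
This credits each unused round with reward $\lambda$. Let $\mathrm{LP}(f)$ be the maximum of $F$ over probability vectors supported on $G$ with $\sum_{j,g}y_j(g)\delta(g)\le(1-1/r)s/h$. It is a fractional multiple-choice knapsack problem, solvable in polynomial time.

**Lemma 10** $\mathbb Ev\le\mathbb E\,\mathrm{LP}(f)+O(r^{-1/2})$.

**Proof** Let $y$ describe an optimal cycle, so that $F(y)=v$. Move to $g=h$ all the mass outside $G$ and a fraction $1/r$ of the mass inside $G$. Since $\delta(h)=0$, the result $y'$ is feasible for the program. By (1), the mass outside $G$ is at most $h/r$, so at most $2h/r$ is moved in total. The second form of $F$ and Lemma 7 give
$$F(y)-F(y')\le\frac{4B}r+\gamma+\frac2h\sum_j\xi_j+\sum_{j}\sum_{g=1}^h\frac{(f_j(g)-\lambda)^+}{g}.$$
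The last sum has mean at most $K(1+3\log K)e^{-\lambda^2/2}=O(1/r)$. ∎

**Target Gaps.** To leave room before each deadline, COUPLE solves the program for the shifted functions $f_j(\cdot-b)$. By stationarity and independence, its expected optimum is unchanged.

An optimal vertex has at most $K+1$ positive coordinates, so all arms but at most one use a single gap $g_j\in G$. Give the exceptional arm $g_j=h$, which changes the objective by $O(r(\Lambda+\lambda)/h)$. Then $\sum_j1/g_j\le1-s/(rh)$. By Lemma 10 and (2),
$$F^*=\sum_j\frac{f_j(g_j-b)}{g_j}+\lambda\Big(1-\sum_j\frac1{g_j}\Big)\quad\text{satisfies}\quad \mathbb EF^*\ge\mathbb Ev-O(r^{-1/2}). \tag{3}$$

Let $S_j$ consist of the $M$ gaps within distance $w$ of $g_j-b$ at which $f_j$ is largest. Let $\bar g_j$ be $g_j-b$ rounded down to a multiple of $w$, and put $\nu=\sum_j1/\bar g_j$. The $\bar g_j$ take $m\le sr/w+2=O(r^7)$ distinct values, so $m\le W/r$. Since $b\le g_j-\bar g_j\le2b$,
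$$\frac h{4r}\le\bar g_j\le h-b,\qquad 0\le\nu-\sum_j\frac1{g_j}\le\frac{8s}{r^2h},\qquad 0\le1-\nu\le\frac sh. \tag{4}$$

**Lemma 11** *Let $L=h^3$ and condition on $f$. In time $h^{O(1)}$ one can randomly assign some of the rounds $1,\dots,L$ to arms, leaving the others spare, so that:*

*(i) Arm $j$ receives $L/\bar g_j+O(1)$ rounds, and successive ones are between $\bar g_j-b$ and $\bar g_j+b$ apart. Any $h$ consecutive rounds include one assigned to each arm.*

*(ii) In expectation, all but $O(L/r)$ assigned rounds follow the previous round of their arm $j$ by a gap in $S_j$.*

*(iii) In expectation, all but $O(L/r)$ spare rounds immediately follow a spare round.*

**Proof** *Anchors.* If $k$ arms share the value $\bar g$, deal the times $\lceil i\bar g/k\rceil\le L$, for $i\ge1$, cyclically among them. We call these times anchors. The anchors $\tau_1,\tau_2,\dots$ of arm $j$ are exactly $\bar g_j$ apart. The first is at most $\bar g_j$ and the last exceeds $L-\bar g_j$. Counting over all arms,
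$$\text{any }x\text{ consecutive rounds contain at most }\nu x+m\text{ anchors}. \tag{5}$$

*Proposals.* For arm $j$, let $X_1$ be uniform on $\{0,\dots,W-1\}$, and set
$$X_{i+1}=(X_i+\Gamma_i-\bar g_j)\bmod W,$$
where the $\Gamma_i$ are independent and uniform on $S_j$. Anchor $\tau_i$ proposes the round $\tau_i+X_i$. Each $X_i$ is uniform and $|\Gamma_i-\bar g_j|\le2w$. Hence two successive proposals are exactly $\Gamma_i$ apart, except with probability at most $2w/W=O(1/r)$.

Discard each proposal independently with probability $2/r$, and let $A_j$ be the set of those that remain. We check the conditions of Lemma 9 with $p=\min\{1,\nu+2/r\}$.

Since $\bar g_j>W+r$, a block meets at most one of the windows $[\tau_i,\tau_i+W)$. Condition on all the randomness of the earlier windows. The current proposal is then uniform on at least $M$ rounds. The probability that it has not appeared in $A_j$ before a given block is at least $2/r$. Its conditional probability of appearing at a given round of that block is therefore at most $r/(2M)$. Averaging over the earlier windows gives $q_{j,t}\le r^{-6}$. By (5),
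$$\sum_j\mathbb P(t\in A_j)\le(1-2/r)(\nu+m/W)\le p-1/r .$$
Sample the $A_j$ jointly as in Lemma 9. The $q_{j,t}$ can be computed by the forward recursion for a hidden Markov chain with $W$ states.

*Repair.* Accept a proposal if it was not discarded, lies in a good block, and is not the last round of its block. Accepted proposals occupy distinct rounds. Call the other anchors rejected. By Lemma 9(ii) and the last display, their expected number is $O(L/r)$.

We match each rejected anchor $\tau$ to a distinct unoccupied round in $[\tau,\tau+b]$. These ranges are intervals of equal length, so it suffices to check Hall's condition for the rejected anchors in an interval $[x,x']$. These anchors, and the anchors of the accepted proposals in $[x,x']$, all lie in $(x-W,x']$. By (5), together they number at most $x'-x+W+m$.

The rejected anchors in $[x,x']$ therefore exceed the unoccupied rounds of $[x,x']$ by at most $W+m$. The interval $(x',x'+b]$ contains at least $\lfloor b/r\rfloor\ge W+m$ last rounds of blocks, all unoccupied. So the matching exists.

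*Conclusion.* Every anchor $\tau$ now has its own round in $[\tau,\tau+b]$. Ignore the rounds after $L$. As $b<\bar g_j\le h-b$, this proves (i).

A gap lies in $S_j$ whenever both its proposals are accepted and exactly $\Gamma_i$ apart. This proves (ii).

By Lemma 9(iii), empty blocks cover at least $L(1-\nu)-O(L/r)$ rounds in expectation. Such a round is spare and follows a spare round, unless it begins its block or one of these two rounds went to a rejected anchor. There are $L(1-\nu)+O(K)$ spare rounds in all, which proves (iii). ∎

COUPLE gives every spare round to the arm $j^*$ that attains $\lambda^*=\max_jf_j(1)$. It closes the resulting feasible word into a cycle by Lemma 5.

**Proof of Theorem 2** Let $D_j$ be the largest amount, over $g\in G-b$, by which $f_j(g)$ exceeds the $M$th largest value of $f_j$ on $[g-w,g+w]$. Set $D_j=0$ if this is negative. For large $n$ we have $M/w\le\Phi(-\sqrt r)$. Lemma 8 and a union bound over $|G|\le sr+1$ gaps give
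$$\mathbb P(D_j>x)=O(r^{14})\,e^{-x\sqrt r/2}.$$
With $\varepsilon=32\log r/\sqrt r$, it follows that $\mathbb E(D_j-\varepsilon)^+=O(r^{-2})$. By (4),
$$\mathbb E\sum_j\frac{D_j+2\xi_j}{\bar g_j}\le\varepsilon+\frac{4r}h\sum_j\mathbb E\big[(D_j-\varepsilon)^++2\xi_j\big]\le\varepsilon+O(1/r). \tag{6}$$

Now condition on $f$ and consider each kind of round.

- An assigned round of an arm $j\ne j^*$ earns at least $f_j(g_j-b)-D_j$ if its gap lies in $S_j$. In any case its gap and $g_j-b$ are both at least $h-2sr$, where $|f_j|\le B+2+\xi_j$. So it earns at least $f_j(g_j-b)-2(B+2+\xi_j)$.
- The assigned rounds of $j^*$ have frequency $O(r/h)=O(\mu)$.
- A spare round that follows a spare round earns $\lambda^*$. By Lemma 11(iii) and (4), the other spare rounds have expected frequency $O(\mu)$.
- End effects and the closing of the word concern a fraction $O(1/h)$ of the rounds.

The expected value of the cycle, given $f$, is thus at least
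$$\sum_j\frac{f_j(g_j-b)-D_j-2\xi_j}{\bar g_j}+(1-\nu)\lambda^*-O(B/r+\mu\Lambda).$$
By (4), this is at least
$$F^*-\sum_j\frac{D_j+2\xi_j}{\bar g_j}-(\lambda-\lambda^*)^+-O\big(B/r+\mu(\Lambda+\lambda)\big).$$

Finally, let $x=\sqrt{2\log(K/\log^2K)}$. For large $K$, independence gives $\mathbb P(\lambda^*\le x)\le e^{-K\Phi(-x)}\le K^{-2}$. Since $\lambda^*\ge f_1(1)$, Cauchy–Schwarz gives
$$\mathbb E(\lambda-\lambda^*)^+\le\lambda-x+\frac{\lambda+1}K=O\Big(\frac{\log\log K}{\sqrt{\log K}}\Big).$$
Combining this with (2), (3), (6) and $K\ge n$ bounds the loss by $O(\log r/\sqrt r)$. ∎

## Appendix C. Theoretical Results for LIFT

Until the proof of Theorem 3(ii), all rewards lie in $[0,1]$. The *earliness* of a play is the deadline minus its gap. For an integer $q\ge1$, the *$q$-type* of arm $j$ is the vector $(\lfloor qf_j(h-u)\rfloor)_{0\le u<q}$, where $f_j(g)=0$ for $g\le0$. There are at most $(q+1)^q$ types. Let $p_q(I)$ be their empirical distribution in an instance $I$.

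**Lemma 12** *Let $I'$ and $I$ be instances with $K'$ and $K$ arms and the same slack $s$, and let $h=K+s$. Suppose we are given a cycle for $I'$ with value $v'$ and period $P\le K/4$. Then in time polynomial in $h$ and $q$ we can build a cycle for $I$ with period $O(h^3)$ and value at least*
$$v'-O\Big(\|p_q(I)-p_q(I')\|_1+\frac sq+\frac s{K'}+\frac PK\Big).$$

**Proof** Let $c=\lfloor(K-K')/P\rfloor$. Since $K'\le P$, we have $cP\ge K-2P\ge K/2$. Arm $i$ of $I'$ occurs $N_i\ge P/(K'+s)$ times per period. Deal its occurrences cyclically among a team of $cN_i+1$ *clones*.

Going back $cN_i$ occurrences of $i$ means going back exactly $cP$ rounds. So a play of gap $g$ becomes a play of gap $g+cP$. There are $K_1=K'+cP$ clones in total. The new word is feasible for the deadline $h_1=K_1+s$, and every play keeps its earliness.

After every $h_1$ letters, insert the $K-K_1<P$ remaining letters in a fixed order. These have gap exactly $h$. Each stretch of $h_1$ old letters contains every clone. The first play of a clone in a stretch has its gap increased by $h-h_1$, so its earliness for the deadline $h$ is unchanged. The other $s$ plays of the stretch keep their gaps. The word is thus feasible for the deadline $h$. In every $h$ rounds, all but at most $s+P$ copy a play of the given cycle with the same earliness.

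Now assign the arms of $I$ bijectively to the letters, matching as many clones as possible with an arm of their parent's $q$-type. With $\beta=2P/K+s/K'$, every team has size at least
$$\frac{K-2P}{K'+s}\ge(1-\beta)\frac K{K'}.$$
Hence at most $K(\beta+\|p_q(I)-p_q(I')\|_1)$ clones are mismatched. Each has frequency at most $2/K$.

The mean gap in the given cycle is $K'$, so its mean earliness is $s$. At most a fraction $s/q$ of its plays have earliness $q$ or more. Every other play that is copied, with the same earliness, by a matched clone changes its reward by at most $1/q$.

Take $h^3$ letters of the word and close them by Lemma 5, at a further cost of $O(1/h)$ per round. Adding the errors proves the lemma. ∎

**The Planner.** Let $K'=\lfloor\sqrt{\log K}\rfloor$. LIFT requires $K'\ge\max\{s,4\}$ and $K\ge4(2K')^{K'}$, which hold for fixed $s$ and large $K$. Let $q$ be the largest power of two with $(q+1)^q\le\sqrt{K'}$.

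Select $K'$ arms whose type counts are the entries of $K'p_q(I)$, each rounded up or down. Form an instance $I'$ on these arms with slack $s$ by setting $f'_j(K'+s-u)=f_j(h-u)$ for $0\le u<K'+s$. Then
$$\|p_q(I)-p_q(I')\|_1\le1/\sqrt{K'}. \tag{7}$$
The instance $I'$ has at most $(2K')^{K'}=K^{o(1)}$ states. LIFT solves it exactly and applies Lemma 12. For fixed $s$, the resulting cycle has value at least $v(I')-o(1)$ as $K\to\infty$, uniformly in $I$.

**Proof of Theorem 3** (i) It remains to show that $v(I')\ge v(I)-o(1)$ uniformly. Suppose not. Then there are $\varepsilon>0$ and instances $I_k$ with slack $s$ and $K_k\to\infty$ arms such that $v(I_k')\le v(I_k)-\varepsilon$.

By a diagonal argument, we may assume that $v(I_k)\to v_\infty$ and that $p_q(I_k)\to p_q^\infty$ for every power of two $q$. The $q$-type of an arm is determined by its type at any larger power of two. So (7) gives $p_q(I_k')\to p_q^\infty$ as well.

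Fix $l$ and $q$. The number of arms of $I_k'$ tends to infinity, so for large $k$ Lemma 12 lifts an optimal cycle of $I_l$ to $I_k'$. This gives
$$\liminf_{k\to\infty}v(I'_k)\ge v(I_l)-O\Big(\|p_q(I_l)-p_q^\infty\|_1+\frac sq+\frac s{K_l}\Big).$$
Letting $l\to\infty$ and then $q\to\infty$ yields $\liminf_kv(I_k')\ge v_\infty$, a contradiction.

(ii) For unbounded rewards, LIFT tries every integer $1\le B\le K$. It clips $f$ to $[-B,B]$, rescales to $[0,1]$, and runs the procedure above. It returns the cycle with the largest value under $f$.

By (1) and Lemma 7, clipping changes the value of any cycle by at most $\gamma+h^{-1}\sum_j\xi_j+s\Lambda/h$. For every such $B$ and every $\gamma\in(0,1]$, the loss is therefore at most
$$2B\omega_s(K)+2\gamma+\frac{4s}\gamma e^{-B^2/2}+\frac{2s}h\sqrt{2\log(2Kh)}.$$
Choose $\gamma$ small, then $B$ large, and then $K$ large. ∎

## Appendix D. Regret of Algorithm 1 and of Lookahead

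**Proof of Theorem 1** Let $\omega(T)$ be the supremum, over $2\le K<h\le T$ and all kernels, of the loss of running the three planners and keeping the best cycle. Fix $\varepsilon>0$.

- By Theorem 2, there is an $n_0$ such that COUPLE has loss at most $\varepsilon$ whenever $\min\{K,s\}\ge n_0$.
- By Theorem 3(ii), there is a $K_0\ge n_0$ such that LIFT has loss at most $\varepsilon$ whenever $s<n_0$ and $K\ge K_0$.
- By Lemma 6, EXACT has loss at most $\varepsilon$ for all $K<K_0$ once $T$ is large.

These cases cover all $K$ and $s$, so $\omega(T)\to0$. EXACT uses at most $\sqrt T$ states. All three planners thus run in time $T^{O(1)}$ and return cycles of period $O(h^3+\sqrt T)$.

To observe arm $j$ at gap $g<h$, repeat a word of length $h$ that contains every arm and has $j$ exactly in positions $1$ and $g+1$. This is possible since $s\ge1$. For $g=h$, put $j$ in position $1$ only. By Lemma 5, exploration takes $O(h^4+Nh^3)=O(h^4+hT^{2/3})$ rounds. If this exceeds $T$, the theorem follows from $\mathfrak R_T\le2T\Lambda$.

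Exploration is not adaptive, so $\hat f-f$ is white noise of variance $\sigma^2/N$, independent of $f$. Hence the $\tilde f_j$ are restrictions of independent stationary GPs with variance $1$, and the planning guarantees apply to them. Each $\tilde f_j(g)-f_j(g)$ is a centered Gaussian with variance $2-2(1+\sigma^2/N)^{-1/2}\le\sigma^2/N$. The chosen cycle therefore has expected value under $f$ at least
$$\mathbb Ev(f)-\omega(T)-2\sigma\sqrt{2\log(2Kh)/N}.$$

Exploring, entering the cycle and its last incomplete period take $O(h^4+hT^{2/3})$ rounds, each costing at most $2\Lambda$. Lemma 5(iii) now gives the regret bound. The last claim follows by using Theorem 2 in place of $\omega(T)$. ∎

**Proof of Proposition 4** Here $f_j$ takes only the two values $\alpha_j=f_j(h)$ and $\beta_j=f_j(h-1)$, which are independent standard normals.

Play the $K_1$ arms with $\beta_j>\alpha_j$ in round robin, and insert all the other arms in a fixed order after every $K_1+1$ letters. As in Lemma 12, each stretch of $h$ rounds then earns $\sum_j\max\{\alpha_j,\beta_j\}-O(\Lambda)$. If $K_1=0$, any cycle of period $h$ does the same. Since $\mathbb E\max\{\alpha_j,\beta_j\}=\pi^{-1/2}$, the first claim follows.

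Define $\theta$ by $\Phi(-\theta)=K^{-1/3}$, and call arm $j$ *high* if $\max\{\alpha_j,\beta_j\}\ge\theta$. For large $K$, Chernoff bounds show that the following holds with probability at least $1-1/K$: at most $3K^{2/3}$ arms are high, and at least $K^{1/4}$ arms have $\min\{\alpha_j,\beta_j\}\ge\theta$.

On this event, consider a lookahead of the oracle that contains an unforced round. Let $t$ be its last unforced round, and let $i$ be the arm played then. The deadline that $i$ had before this play falls after the lookahead, since otherwise that round would be a later unforced one. So at round $t$ the oracle could instead play any arm that does not appear later in the lookahead, without affecting the remaining plays. As $d\le K^{1/4}$, one such arm would earn at least $\theta$. Hence $i$ is high.

Any $h$ consecutive rounds contain every arm, so they contain at most $3K^{2/3}+1$ plays of high arms. The fraction of unforced rounds is therefore $O(dK^{-1/3})=O(K^{-1/12})$.

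A forced round earns $\alpha_{J_t}$, and an unforced round earns at most $\alpha_{J_t}+2\Lambda$. Over $h$ consecutive rounds, the $\alpha_{J_t}$ sum to $\sum_j\alpha_j+O(\Lambda)$, and $\sum_j\alpha_j$ has mean zero. Taking expectations, with Cauchy–Schwarz on the exceptional event, bounds the reward per round by $O(K^{-1/12}\sqrt{\log K})$. ∎
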